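# Distributed Robust Leader-Follower Consensus on Switching Directed Graphs under the Full Matching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical matching condition lets the uncertainty depend on the control input, with relative size $\delta<1$. This paper determines which values of $\delta$ a directed network can tolerate. The agents have stabilizable linear nominal dynamics with $p$ independent inputs and heterogeneous matching uncertainties of linear growth. Each follower measures only one weighted sum of relative states. The graph may switch arbitrarily fast, provided that its weights are bounded and it always contains a leader-rooted spanning tree with weights bounded away from zero. We first show that, for $p$-dimensional integrators, a time-invariant static law common to all followers and all networks exists if and only if $\delta<1/\sqrt p$, even when discontinuous laws are allowed. Our main result is that local memory and a common clock remove this barrier. One dynamic protocol, designed from the nominal model alone, achieves asymptotic consensus for every $\delta<1$ and every such network, without messages, identifiers or absolute measurements. Its gains increase without bound. If $\delta$, the growth rate of the uncertainties and a bound on the network are known, a periodic version gives a residual error, transient bound and mean control effort that do not depend on the network, for a bounded leader. The condition $\delta<1$ is necessary unless the nominal dynamics are already stable.

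## 1 Introduction

Consensus control asks a group of agents to agree on a common trajectory while each of them observes only its neighbors. For integrators, the role of directed and switching graphs was clarified in [2,3]. Since real agents are neither identical nor exactly known, much later work has asked how much uncertainty a distributed protocol can overcome.

Li, Duan and Lewis [1] studied linear agents with heterogeneous matching uncertainties $f_i(x_i,t)$. They obtained ultimately bounded consensus errors when the graph among the followers is fixed and undirected, and proposed directed and switching graphs for future study. Fully distributed adaptive protocols for fixed directed graphs were given in [4] and made robust to bounded disturbances in [5]. Scale-free adaptive designs appear in [6], funnel coupling on undirected graphs in [7], and unstable nominal agents on jointly connected graphs in [8].

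In these works the uncertainty does not depend on the control input. The matching condition of robust control [9], [10, Section 14.2] is wider: it allows an error of size $\delta\|u_i\|$ with $\delta<1$. This term is needed to describe unknown masses, one of the motivating examples of [1], as well as misaligned or cross-coupled actuators. On a fixed undirected graph it can be absorbed by dividing the gains by $1-\delta$; see [12] for related recent results. On a directed graph a larger gain does not help, since rotating the inputs destabilizes cyclic pursuit [13]. Misaligned consensus protocols are analyzed in [11], and mutually visible robots with inaccurate motion in [14].

This paper considers the full matching condition on arbitrarily switching directed graphs. First, we prove that the margin of static protocols is exactly $1/\sqrt p$ for integrator agents (Theorems 1 and 2). Thus a matching uncertainty that each agent could reject alone can defeat every static law in a network. Next, we construct a dynamic protocol that tolerates any $\delta<1$ (Theorem 3). Finally, we make it independent of the graph and of all uncertainty bounds, including $\delta$ (Theorem 4).

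Compared with [1,4,5], the uncertainty may thus turn each input by any angle bounded away from a right angle, the directed graph needs no dwell time, and the limits on $\delta$ are exact. To our knowledge, no earlier protocol reaches $\delta<1$ for multi-input agents on such graphs from this measurement. The dynamic protocols require a leader, a common clock and exact measurements. Their gains are large, so they settle solvability and are not tuned for implementation.

Section 2 fixes the notation. Static protocols are treated in Section 3 and dynamic protocols in Section 4. Section 5 gives two examples, and Section 6 concludes.

## 2 Notation and Graph Theory

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Differential relations hold almost everywhere. Recall that, at almost every time, the maximum of finitely many absolutely continuous functions has the same derivative as each function attaining it.

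The leader is node $0$ and the followers are nodes $1,\dots,N$. The weight with which follower $i$ observes node $j$ is a measurable function $a_{ij}(t)\ge0$.

**Assumption 1.** There is an integer $M\ge N$ such that, at every time, all $a_{ij}(t)\le M$ and the edges of weight at least $1/M$ contain a directed spanning tree rooted at the leader.

The tree may change arbitrarily with time. We need the following discrete maximum principle.

**Lemma 1.** Under Assumption 1 there is $c_M$, depending only on $M$, with the following property at every time. Let $Q$ be a set of nodes containing $0$, let $\sigma\ge0$, and suppose that $\sum_ja_{ij}(y_i-y_j)\le\sigma$ for all $i\notin Q$. Then
$$\max_i y_i\le\max_{j\in Q}y_j+c_M\sigma .$$

**Proof.** Put $g_i=\max_jy_j-y_i\ge0$. For $i\notin Q$ we have $\sum_ja_{ij}g_j\le\sigma+M^2g_i$. Hence the parent $j$ of $i$ in the tree satisfies $g_j\le M\sigma+M^3g_i$. Start at a node with $g_i=0$ and follow parents. The set $Q$ is reached in at most $M$ steps. ∎

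## 3 Robust Leader-Follower Consensus with Static Protocols

The followers and the leader are described by
$$\dot x_i=Ax_i+B[u_i+f_i(x_i,u_i,t)],\qquad \dot x_0=Ax_0+Bu_0, \tag{1}$$
where $(A,B)$ is stabilizable and $B\in\mathbf R^{n\times p}$ has full column rank. The functions $f_i$ are continuous in $(x_i,u_i)$ and measurable in $t$. Neither they nor $u_0$ are known to the followers.

**Assumption 2.** There are constants $\delta,d_1,d_2\ge0$ such that
$$\|f_i\|\le\delta\|u_i\|+d_1+d_2\|x_i\|,\qquad \|u_0\|\le d_1+d_2\|x_0\|.$$

The only measurement of follower $i$ is $z_i=\sum_{j=0}^Na_{ij}(t)(x_i-x_j)$. The objective is to drive the consensus errors $\zeta_i=x_i-x_0$ to zero.

As in [1], let $P>0$ solve $AP+PA^T-2BB^T<0$. We use the regular form of sliding mode control [17]:
$$K=(B^TP^{-1}B)^{-1}B^TP^{-1},\qquad s_i=K\zeta_i,\qquad \chi_i=\zeta_i-Bs_i .$$
Then $s_0=0$, and follower $i$ knows $w_i=Kz_i=\sum_ja_{ij}(s_i-s_j)$. Put
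$$S=\max_i\|s_i\|,\qquad X=\max_i(\chi_i^TP^{-1}\chi_i)^{1/2},\qquad \rho(t)=2d_1+2d_2\|x_0(t)\|.$$
Note that $\rho$ grows at most exponentially. It is bounded if $d_2=0$ or $x_0$ is bounded.

**Lemma 2.** Under Assumption 2 there are $\alpha,L>0$, depending only on $A,B,P,d_2$, such that
$$\dot X\le-\alpha X+LS, \tag{2}$$
$$\dot s_i=u_i+g_i+g_i',\qquad \|g_i\|\le\delta\|u_i\|,\qquad\|g_i'\|\le D, \tag{3}$$
where $D=L(X+S)+\rho$.

**Proof.** Since $KB=I$, we have $\dot s_i=u_i+f_i-u_0+KA\zeta_i$, which gives (3). Also $\dot\chi_i=(I-BK)A(\chi_i+Bs_i)$ and $B^TP^{-1}\chi_i=0$. Therefore
$$\tfrac{d}{dt}\chi_i^TP^{-1}\chi_i=\chi_i^TP^{-1}(AP+PA^T-2BB^T)P^{-1}\chi_i+2\chi_i^TP^{-1}ABs_i,$$
which gives (2). ∎

### 3.1 Distributed Static Consensus Protocol

In this section solutions are understood in the sense of Filippov [18]. Consider
$$u_i=-c\,\mathrm{sgn}(Kz_i), \tag{4}$$
with the sign taken componentwise. Componentwise sign laws and the invariance of boxes are familiar from [15,16].

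**Theorem 1.** Suppose that Assumptions 1 and 2 hold, $\rho$ is bounded, and $\delta<1/\sqrt p$. Then (4) gives $\zeta_i\to0$ for all sufficiently large $c$. The required $c$ depends on the initial errors but not on the graph. If $A=0$, $B=I_p$ and $d_1=d_2=0$, every $c>0$ works globally.

**Proof.** Put $m=\max_i\|s_i\|_\infty$, $\bar S=\sqrt p\,m(0)+1$ and $\bar X=\max\{X(0),L\bar S/\alpha\}$. As long as $S\le\bar S$, we have $X\le\bar X$ and $D\le\bar D:=L(\bar X+\bar S)+\sup\rho$. Choose $c$ with $c(1-\delta\sqrt p)>\bar D$.

Suppose that $m>0$ and, by symmetry, that some follower has $k$-th coordinate $s_{ik}=m$. The leader does not have this value, so one such follower has a parent with a smaller $k$-th coordinate. For that follower $w_{ik}>0$, and hence
$$\dot m\le-c+\delta c\sqrt p+\bar D<0 .$$
Thus $S$ stays below $\bar S$ and vanishes in finite time, and $X\to0$ by (2). In the integrator case, (3) holds with $D=0$. ∎

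### 3.2 The Limit of Static Protocols

No other static law does better than (4).

**Theorem 2.** Let $A=0$, $B=I_p$, $x_0\equiv0$ and $\delta\ge1/\sqrt p$. Let all followers use $u_i=\phi(z_i)$, where $\phi$ is Borel measurable and locally bounded. Then there are a network satisfying Assumption 1, uncertainties with $\|f_i\|\le\delta\|u_i\|$, and a solution that either escapes in finite time or does not converge to zero.

**Proof.** Suppose, to the contrary, that all solutions of all such networks converge to zero. We use uncertainties $f_i=\|u_i\|\xi_i(t)$ with $\|\xi_i\|\le\delta$.

*Step 1: preliminaries.* Let $\Phi(z)$ be the Filippov set of the map $z\mapsto(\phi(z),\|\phi(z)\|)$, and put
$$F(z)=\{v+\sigma\xi:(v,\sigma)\in\Phi(z),\ \|\xi\|\le\delta\}.$$
The map $F$ is upper semicontinuous with nonempty compact convex values. By Lemma 1 with $\sigma=0$, the linear map $(x_i)\mapsto(z_i)$ is invertible. Hence the Filippov set of the closed loop is the product of those of the followers. By measurable selection, every solution of $\dot x_i\in F(z_i)$, $i=1,\dots,N$, is a closed-loop solution for some $\xi_i$.

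Taking one follower, we see that all solutions of $\dot x\in F(x)$ converge to zero. In particular $0\notin F(z)$ for $z\ne0$. Since $\|v\|\le\sigma$ on $\Phi(z)$, this forces $\sigma>0$ there. For $z\neq0$ define
$$\Psi(z)=\{v/\sigma:(v,\sigma)\in\Phi(z)\}.$$
These sets are convex, the graph of $\Psi$ is closed over $z\ne0$, and
$$\delta<\|\psi\|\le1\qquad\text{for }\psi\in\Psi(z). \tag{5}$$

Call a nonzero subspace $V$ *$r$-viable* if, for each $z\in V\setminus\{0\}$, the set $\Psi(z)\cap V$ contains a vector of norm at most $r$. Call a unit vector $\nu\in V$ a *wall* of $V$ if
$$\nu^T\psi\le-\delta\quad\text{whenever } z\in V,\ \nu^Tz>0,\ \psi\in\Psi(z)\cap V.$$
The walls form a compact set.

*Step 2: if $V$ is $r$-viable, the convex hull of its walls contains $0$.* The set $F(z)\cap V$ is nonempty for all $z\in V$, at $z=0$ by upper semicontinuity. Thus $\dot x\in F(x)\cap V$ has a solution from every point of $V$, and it converges to zero. The velocities in $\bigcup_{z\in V}F(z)\cap V$ therefore lie in no closed half-space of $V$ bounded by a hyperplane through $0$. So finitely many of them, $v^l\in F(z^l)$, positively span $V$.

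Suppose that the assertion fails. By separation there is $o\in V$ with $\nu^To<-1$ for every wall $\nu$. Let $O$ be the open unit ball of $V$ centered at $o$. Call a curve in $V$ *guided* if
$$\dot x\in F(\lambda(t)(x-y(t))),$$
where $y(t)\in O$ and $\lambda(t)$ takes finitely many positive values.

Let $\nu\in V$ be a unit vector that is not a wall. Taking $\xi=\delta\nu$, we obtain $z\in V$ and $v\in F(z)\cap V$ with $\nu^Tz>0$ and $\nu^Tv>0$. We build a periodic guided curve from three pieces.

i) Choose $\lambda$ so large that $o+\nu-z/\lambda\in O$. For small $t_0$, the segment $x=o+\nu+tv$, $|t|\le t_0$, is guided with $y=x-z/\lambda$. It starts at a point $x^-\in O$. For $t\ge t_0/2$ it satisfies $\nu^T(x-o)\ge1+t_0\nu^Tv/2$.

ii) From its end point, take $y=x^-$ and $\lambda=1$, and follow a solution in $V$. It converges to $x^-$.

iii) Once close enough, return exactly to $x^-$ along a polygon in $O$ with velocities $v^l$. This polygon is guided with $y=x-z^l/\lambda$ and $\lambda$ large.

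Take finitely many time shifts of this curve, so that at every time one of them is in the part $t\ge t_0/2$ of piece i). Then for some $\varepsilon>0$, at every time and for every unit $\nu'$ near $\nu$, one of these curves satisfies $\nu'^T(x-o)\ge1+\varepsilon$. If $\nu$ is a wall, the leader $x_0=0$ has this property.

By compactness of the unit sphere of $V$, we obtain periodic guided curves $x_1,\dots,x_N$ such that the convex hull of $x_0,\dots,x_N$ always contains a fixed ball of $V$ with center $o$ and radius greater than one. The curves are bounded. Hence, for a fixed small $\varepsilon'>0$, each $y_i(t)$ equals $\varepsilon'$ times the centroid of $x_0,\dots,x_N$ plus $1-\varepsilon'$ times a point of this ball. So
$$y_i=\sum_{j=0}^N\theta_{ij}x_j,\qquad\sum_j\theta_{ij}=1,\qquad\theta_{ij}\ge\frac{\varepsilon'}{N+1},$$
with measurable $\theta_{ij}(t)$. The weights $a_{ij}=\lambda_i\theta_{ij}$, $j\ne i$, satisfy Assumption 1 and give $z_i=\lambda_i(x_i-y_i)$. We have constructed a nonconstant closed-loop solution with periodic components, a contradiction.

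*Step 3: if $V$ is $r$-viable, then $r^2>\delta^2\dim V$.* We use induction on $\dim V$. By Step 2 there is a minimal set of walls $\nu_0,\dots,\nu_k$, $k\ge1$, with $\sum_l\alpha_l\nu_l=0$ and all $\alpha_l>0$. Their span $E$ has dimension $k$, and any $k$ of them are independent. Choose $q_j\in E$ with $\nu_l^Tq_j>0$ for $l\ne j$. Let $V'=V\cap E^\perp$, and let $\pi_E$ be the orthogonal projection onto $E$.

Fix $z\in V'$. Pick vectors of norm at most $r$ in $\Psi(z+\varepsilon q_j)\cap V$, and let $\psi_j$ be a limit point as $\varepsilon\downarrow0$. Then $\nu_l^T\psi_j\le-\delta$ for $l\ne j$, and $\psi_j\in\Psi(z)$ if $z\ne0$.

The matrix $[\alpha_l\nu_l^T\psi_j]_{l,j}$ has negative off-diagonal entries and zero column sums. It is the transpose of a Laplacian, so it annihilates a probability vector $\mu$. Thus $\bar\psi=\sum_j\mu_j\psi_j$ belongs to $V'$, and $\mu_l\nu_l^T\psi_l\ge\delta(1-\mu_l)$. Summing over $l$ gives $\sum_l\mu_l\|\pi_E\psi_l\|\ge k\delta$. By convexity,
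$$\|\bar\psi\|^2\le\sum_j\mu_j\big(\|\psi_j\|^2-\|\pi_E\psi_j\|^2\big)\le r^2-k^2\delta^2. \tag{6}$$

If $V'\ne\{0\}$, then $V'$ is $(r^2-k^2\delta^2)^{1/2}$-viable, and induction gives $r^2>\delta^2(k^2+\dim V-k)\ge\delta^2\dim V$. If $V'=\{0\}$, then $k=\dim V$. The claim follows from (6) for $k\ge2$ and from (5) for $k=1$.

Finally, $\mathbf R^p$ is $1$-viable. Hence $p\delta^2<1$, a contradiction. ∎

**Remark 1.** The network in Step 2 is complete, and every follower observes the leader at all times. The obstruction comes from the changing asymmetric weights, which make the followers spend control effort that the uncertainty converts into sideways drift.

## 4 Robust Leader-Follower Consensus under the Full Matching Condition

Fix $\delta<1$ and put
$$\beta=1-\delta,\qquad\Lambda=e^{2\pi/\beta}.$$

The design rests on the fact that a follower applying no input suffers no input-dependent uncertainty. One-sided motions can therefore flatten the points $s_i$ onto a hyperplane, with path lengths that do not depend on the graph. By tilting this hyperplane slightly and recording its own effort, each distant follower learns the direction of the leader. It then advances in that direction and returns to the hyperplane along a spiral that loses no progress.

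Conveying information through motion is an old idea in distributed robotics [19], and logarithmic spirals are classical in search problems [20].

### 4.1 Distributed Dynamic Consensus Protocol

The followers share a clock, which divides time into *slots*. We describe each slot in its own time $t\in[0,1]$; the input actually applied is the one below divided by the length of the slot. This change of time preserves the form of (3) and the integrals of $D$ and $\|u_i\|$. There are two kinds of slots.

In a *move* by $v_i$, follower $i$ applies $u_i=v_i$.

A *$\nu$-sweep* is specified by a common unit vector $\nu$ and a gain $\gamma\ge16$. Follower $i$ holds local data $h_i\ge0$ and a unit vector $e_i\perp\nu$. It applies
$$\begin{aligned}u_i&=-\dot\ell_i\,(e_i\cos\varphi_i+\nu\sin\varphi_i),\\ \dot\ell_i&=\gamma(\nu^Tw_i)_+,\qquad\ell_i(0)=0,\\ \varphi_i&=\min\Big\{\frac\pi2,\ \frac\beta4\ln\Big(1+\frac{\ell_i}{h_i}\Big)\Big\}.\end{aligned} \tag{7}$$
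Thus $\ell_i=\int\|u_i\|$, and $\varphi_i=\pi/2$ once $\ell_i\ge\Lambda h_i$. If $h_i=0$ we set $\varphi_i=\pi/2$, and $e_i$ is not needed. Let $\tau=\gamma^{-1/2}$. At the first time $t\ge\tau$ at which
$$\ell_i(t)\le2\Lambda h_i(t-\tau), \tag{8}$$
the follower *stops*: it sets $u_i=0$ and $\dot\ell_i=0$ for the rest of the slot.

A *$\nu$-leveling* is a $(-\nu)$-sweep followed by a $\nu$-sweep. It is *straight* if all $h_i=0$.

Let $p\ge2$. Fix a unit vector $b\in\mathbf R^p$ and constants
$$\vartheta=\frac{\beta^2}{400},\qquad\kappa=\frac{\beta^4}{10^4\Lambda},\qquad J\in\mathbf N\ \text{ with }\ \Big(1+\frac{\beta^2}8\Big)^{-J}\le\frac\vartheta2 .$$
Let $\mathcal N=-\mathcal N$ be a finite $\vartheta$-net of the unit sphere of $b^\perp$. For $q\in\mathcal N$ put $\nu_q=(b+\epsilon q)/\sqrt{1+\epsilon^2}$, where $\epsilon>0$ is chosen in Lemma 4. A *cycle* has two stages.

**Stage 1 (probing).** For each $q\in\mathcal N$ in turn, every follower starts unmarked with $m_i(q)=0$, and the following steps are repeated $J$ times.

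1. Perform a straight $b$-leveling.
2. Move by $-(\epsilon/\beta)m_i(q)\nu_q$.
3. Perform a straight $\nu_q$-leveling. Let $\ell_i^+$ and $\ell_i^-$ be the final values of $\ell_i$ in its first and second sweeps.
4. If follower $i$ is unmarked and $\ell_i^+\le\beta\ell_i^-/4$, it becomes marked and sets $m_i(q)=2\ell_i^-/\epsilon$.

The stage ends with one more straight $b$-leveling. Follower $i$ then computes
$$r_i=\max_{q\in\mathcal N}m_i(q),\qquad e_i\in\arg\min_{e\in\mathcal N}\ \max\{m_i(q):q\in\mathcal N,\ q^Te\le\vartheta\}, \tag{9}$$
breaking ties in a fixed order.

**Stage 2 (advancing).** Move by $-\kappa r_ie_i$. Then perform a $b$-leveling with data $e_i$ and $h_i=24\kappa r_i/\beta$.

All followers run the same program and use only $z_i$ and the clock. Each slot contains at most $N$ stopping events, and each input is constant or linearly bounded in the errors. Hence Carathéodory solutions exist and do not escape in finite time. The results below hold for all of them.

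### 4.2 Analysis of the Protocol

In this subsection we use only Assumption 1 and (3), with an arbitrary integrable $D\ge0$.

**Lemma 3.** Consider a $\nu$-sweep with $\int_0^1D\le\omega$. Put $y_i=\nu^Ts_i$, $W=\max_j|y_j(0)|+\omega$, $\bar h=\max_jh_j$ and $\Delta_i(t)=\int_0^t(u_i+g_i)$. Then:

i) $\min_{0\le j\le N}y_j$ decreases by at most $\omega$.

ii) $\ell_i\le(2W+\Lambda h_i)/\beta$.

iii) $y_i(1)\le\omega+c'(W+\bar h)\gamma^{-1/2}$, where $c'$ depends only on $M$ and $\delta$.

iv) If $h_i\ge W$ and $h_i>0$, then $e_i^T\Delta_i\le-\beta\ell_i/2$.

**Proof.** i) A follower attaining the minimum has $\nu^Tw_i\le0$. Hence $u_i=0$ and $\dot y_i\ge-D$.

ii) Apart from the effect of $g_i'$, the height $y_i$ rises by at most $\delta$ per unit of $\ell_i$. Once $\ell_i\ge\Lambda h_i$, it falls by at least $\beta$ per unit. In that case i) gives
$$-W\le y_i\le W+\delta\Lambda h_i-\beta(\ell_i-\Lambda h_i),$$
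which is the assertion.

iii) Put $\bar y_i=y_i-\int_0^tD$. This function is nonincreasing for the leader, for stopped followers, and whenever $\varphi_i=\pi/2$. Let $t_i$ be the stopping time of follower $i$, with $t_i=1$ if it does not stop.

If the follower stops, then $\ell_i$ increases by at most $2\Lambda h_i\tau$ on $[t_i-\tau,t_i]$. Indeed, either $t_i<2\tau$ and this follows from (8) at $t_i$, or (8) fails at $t_i-\tau$ and holds at $t_i$. If the follower does not stop, then $\ell_i(1-\tau)>2\Lambda h_i(1-2\tau)\ge\Lambda h_i$, so $\varphi_i=\pi/2$ on $[1-\tau,1]$. In both cases
$$\bar y_i(t')\le\bar y_i(t)+2\Lambda\bar h\tau\qquad\text{for }t_i-\tau\le t\le t_i\le t'\le 1. \tag{10}$$

By ii), $\sum_j\ell_j\le Z:=M(2W+\Lambda\bar h)/\beta$. Thus $\sum_j\dot\ell_j(t)\le Z/\tau$ at some $t\in(t_i-\tau,t_i)$. At this time every follower that has not stopped satisfies $\nu^Tw_j\le Z/(\gamma\tau)=Z\tau$. Apply Lemma 1, with $Q$ consisting of the leader and the followers already stopped. Together with (10), this gives
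$$\bar y_i(t')\le\max\big(\{0\}\cup\{\bar y_j(t_j):t_j<t_i\}\big)+(c_MZ+2\Lambda\bar h)\tau\qquad\text{for }t'\ge t_i .$$
Induction in the order of the times $t_i$ yields $\bar y_i(1)\le M(c_MZ+2\Lambda\bar h)\tau$.

iv) Consider
$$\Pi=(e_i\cos\varphi_i+\nu\sin\varphi_i)^T(\Delta_i+2h_i\nu),\qquad\Pi(0)=0.$$
Since $\|\Delta_i\|\le2\ell_i$, we obtain from (7) that
$$\dot\Pi\le-\beta\dot\ell_i+\frac\beta4\,\frac{\dot\ell_i}{h_i+\ell_i}\,(2\ell_i+2h_i)=-\frac\beta2\dot\ell_i .$$
By i), $\nu^T\Delta_i\ge y_i(t)-y_i(0)-\omega\ge-2W\ge-2h_i$. Therefore $e_i^T\Delta_i\cos\varphi_i\le\Pi\le-\beta\ell_i/2$. If $\ell_i>0$, this forces $\cos\varphi_i\in(0,1]$, and the assertion follows. If $\ell_i=0$, then $\Delta_i=0$. ∎

Let $\eta_i$ denote the orthogonal projection of $s_i$ onto $b^\perp$. The next lemma is the key step.

**Lemma 4.** There are $\epsilon,\varrho\in(0,1)$, depending only on $p$ and $\delta$, and a gain $\gamma^*(\delta,M)$, also depending on $p$, with the following property. Let $\gamma\ge\gamma^*$ and $R>0$. Suppose that
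$$\|\eta_i\|\le R,\qquad|b^Ts_i|\le\epsilon R,\qquad i=1,\dots,N, \tag{11}$$
at the start of a cycle, and that $\int D\le\epsilon^2R$ over the cycle. Then (11) holds at its end with $\varrho R$ in place of $R$, and $\int\|u_i\|\le R$ over the cycle.

**Proof.** The protocol and (3) are positively homogeneous, so let $R=1$. Below, $\eta_i$ is the value at the start of the cycle, and the constants in $O(\cdot)$ depend only on $p$ and $\delta$.

The number of slots does not depend on $\epsilon$. Throughout Stage 1,
$$\int\|u_i\|=O(\epsilon). \tag{12}$$
Indeed, if this holds up to some slot, then the heights $b^Ts_i$ and $\nu_q^Ts_i$ and the numbers $\epsilon m_i(q)$ are $O(\epsilon)$. So it holds for the next slot, by Lemma 3 ii). The same argument shows that $W+\bar h=O(1)$ in every sweep of the cycle, whatever $\gamma$ is.

Given $\epsilon$, choose $\gamma^*$ so that the last term in Lemma 3 iii) is at most $\epsilon^2$. By parts i) and iii),
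$$|\nu^Ts_i|\le3\epsilon^2\quad\text{after every $\nu$-leveling.} \tag{13}$$

*Step 1: the estimates $m_i(q)$.* Fix $q$ and one of the $J$ repetitions. By (12) and (13), after the $b$-leveling we have
$$\nu_q^Ts_i=\epsilon q^T\eta_i+O(\epsilon^2).$$
An unmarked follower applies no input in the move. In the $\nu_q$-leveling it then rises by some $U_i^+\in[\beta\ell_i^+,2\ell_i^+]$ and falls by some $U_i^-\in[\beta\ell_i^-,2\ell_i^-]$, apart from the effect of $g_i'$. By (13),
$$\epsilon q^T\eta_i=U_i^--U_i^++O(\epsilon^2). \tag{14}$$

If the follower becomes marked, then $U_i^+\le\beta\ell_i^-/2$, so $\beta\ell_i^-/2\le U_i^--U_i^+\le2\ell_i^-$. Hence
$$q^T\eta_i-O(\epsilon)\le m_i(q)\le\frac4\beta q^T\eta_i+O(\epsilon). \tag{15}$$
In each later repetition, its move lowers it by at least $\epsilon m_i(q)-\epsilon^2$, to a height of at most $O(\epsilon^2)$.

Let $H$ be the largest of $0$ and the values $q^T\eta_j$ of the followers that are unmarked at the start of the repetition. After the move, all heights are at most $\epsilon H+O(\epsilon^2)$. By Lemma 3 i), this remains true during the $(-\nu_q)$-sweep. A follower that stays unmarked has
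$$U_i^+\ge\frac{\beta^2}4\ell_i^-\ge\frac{\beta^2}8U_i^-\ge\frac{\beta^2}8\epsilon q^T\eta_i-O(\epsilon^2),$$
by (14). Its height after rising is $\epsilon q^T\eta_i+U_i^++O(\epsilon^2)$, so
$$(1+\beta^2/8)\,q^T\eta_i\le H+O(\epsilon).$$

Initially $H\le1$. After $J$ repetitions, every unmarked follower therefore has $q^T\eta_i\le\vartheta/2+O(\epsilon)$. Together with (15), this shows that for small $\epsilon$,
$$(q^T\eta_i)_+-\vartheta\le m_i(q)\le\frac4\beta(q^T\eta_i)_++\vartheta\qquad\text{for all }i,q. \tag{16}$$

*Step 2: the directions $e_i$.* By (16), $r_i\le5/\beta$. Call a follower *outer* if $\|\eta_i\|\ge1/2$. Such a follower has $r_i\ge1/4$. Put $e_i^*=\eta_i/\|\eta_i\|$.

Take $e\in\mathcal N$ within $\vartheta$ of $e_i^*$. Then $q^Te\le\vartheta$ implies $q^T\eta_i\le2\vartheta$, so the minimum in (9) is at most $9\vartheta/\beta$.

If $e_i\ne e_i^*$, put $q'=(e_i^*-e_i)/\|e_i^*-e_i\|$ and take $q\in\mathcal N$ within $\vartheta$ of $q'$. Since $q'^Te_i\le0$, we have $q^Te_i\le\vartheta$. Thus
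$$\tfrac14\|e_i^*-e_i\|\le q'^T\eta_i\le m_i(q)+2\vartheta\le11\vartheta/\beta .$$
By the choice of $\vartheta$, every outer follower satisfies
$$\|e_i-e_i^*\|\le\beta/8. \tag{17}$$

*Step 3: the advance.* After the move of Stage 2, $|b^Ts_i|\le5\kappa/\beta+4\epsilon^2$. By Lemma 3 i) and iii), both subsequent sweeps have $W\le5\kappa/\beta+6\epsilon^2\le6\kappa/\beta$ for small $\epsilon$. Hence $h_i\ge W$ for every outer follower.

Let $\ell$ and $\Delta$ be the integrals of $\|u_i\|$ and $u_i+g_i$ over Stage 2. Since $h_i\le120\kappa/\beta^2$, Lemma 3 ii) gives
$$\ell\le300\Lambda\kappa/\beta^3\le\beta/32,\qquad\|\Delta\|\le2\ell .$$

For an outer follower, $\ell\ge\kappa/4$. Applying (3) to the move and Lemma 3 iv) to the sweeps gives $e_i^T\Delta\le-\beta\ell/2$. By (17), $e_i^{*T}\Delta\le-\beta\ell/4$. Consequently
$$\|\eta_i+\Delta\|\le\|\eta_i\|+e_i^{*T}\Delta+\frac{\|\Delta\|^2}{2\|\eta_i\|}\le1-\frac{\beta\ell}4+4\ell^2\le1-\frac{\beta\kappa}{32}.$$
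For the other followers, $\|\eta_i+\Delta\|\le9/16$.

Stage 1 and the terms $g_i'$ contribute a further displacement $O(\epsilon)$. Put $\varrho=1-\beta\kappa/64$ and take $\epsilon$ small. Then the final projections onto $b^\perp$ have norm at most $\varrho$, and (13) gives $|b^Ts_i|\le3\epsilon^2\le\epsilon\varrho$. Finally, $\int\|u_i\|\le\beta/32+O(\epsilon)\le1$. ∎

A *round* consists of $k_0$ cycles, where $k_0$ is the least integer with $\varrho^{k_0}\le\epsilon/4$. For $p=1$, a round is a single straight leveling. A round of length $T$ is divided equally among its slots.

**Lemma 5.** There is $C_\delta\ge1$, depending only on $p$ and $\delta$, such that the following holds for $\gamma\ge\gamma^*(\delta,M)$. If $S^-$ and $S^+$ are the values of $S$ at the start and end of a round, and $\omega=\int D$ over the round, then
$$S^+\le\tfrac12S^-+C_\delta\,\omega,\qquad\max\Big\{\sup S,\ \int\|u_i\|\Big\}\le C_\delta(S^-+\omega). \tag{18}$$

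**Proof.** For $p\ge2$, Lemma 4 shows that (11) holds after $j$ cycles for every $R>\max\{\varrho^jS^-/\epsilon,\ \omega/\epsilon^2\}$. Since (11) implies $S\le2R$, the first inequality follows. The second follows by summing the input bounds and using (3). For $p=1$, use Lemma 3 i)–iii) with $\gamma^*$ large. ∎

### 4.3 Periodic and Fully Distributed Consensus Protocols

We first repeat one round periodically.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold with $\delta<1$, and that $\bar\rho=\sup\rho<\infty$. There are $T^*,C>0$, depending only on $A,B,P,\delta,d_2$, with the following property. If the followers repeat rounds of length $T\le T^*$ with $\gamma\ge\gamma^*(\delta,M)$, then
$$\max_i\|\zeta_i(t)\|\le Ce^{-\alpha t/2}\max_i\|\zeta_i(0)\|+CT\bar\rho,$$
$$\limsup_{t\to\infty}\frac1T\int_t^{t+T}\|u_i\|\le C\bar\rho .$$

**Proof.** For later use, we let round $k$ have its own length $T_k$ and satisfy (18) with a constant $C_k\ge1$. Put $\theta_k=C_kT_k$. Assume that $\theta_k$ is nonincreasing and that $C_k\theta_k$ is below a small constant depending only on $\alpha$ and $L$.

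Let $S_k,X_k$ be the values at the start of round $k$. Let $\bar S_k,\rho_k$ be the suprema of $S,\rho$ over the round, and put $\sigma_k=LX_k+\rho_k$. By (2), $X\le X_k+LT_k\bar S_k$ during the round. Hence
$$\omega_k\le T_k(\sigma_k+2L\bar S_k)\le T_k\sigma_k+2L\theta_k(S_k+\omega_k),$$
and so $\omega_k\le2T_k\sigma_k+4L\theta_kS_k$. Substituting into (18) and (2), we obtain
$$S_{k+1}\le\tfrac34S_k+2\theta_k\sigma_k,\qquad\bar S_k\le2C_kS_k+2\theta_k\sigma_k, \tag{19}$$
$$X_{k+1}\le e^{-\alpha T_k}X_k+2L\theta_kS_k+2L\theta_k^2\sigma_k .$$

Consider the Lyapunov function $V_k=X_k+16L\theta_kS_k$. It satisfies
$$V_{k+1}\le e^{-\alpha T_k}X_k+14L\theta_kS_k+34L\theta_k^2\sigma_k .$$
Since $\theta_k^2=T_kC_k\theta_k$ and $T_k\le C_k\theta_k$, the smallness assumption gives $1-\alpha T_k/2\ge7/8$ and
$$V_{k+1}\le(1-\alpha T_k/2)V_k+34LT_k\,C_k\theta_k\rho_k. \tag{20}$$

Now let $T_k=T$ and $C_k=C_\delta$. By (20),
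$$V_k\le(1-\alpha T/2)^kV_0+68LC_\delta^2T\bar\rho/\alpha .$$
By (19), $S_k$ and $\bar S_k$ are then at most a constant times $(1-\alpha T/2)^k(S_0+V_0)+T\bar\rho$. This proves the first assertion. Moreover, $\limsup(S_k+\omega_k)$ is at most a constant times $T\bar\rho$, so the second follows from (18). ∎

**Remark 2.** In Theorem 3 the network enters only through the lower bound on $\gamma$. Increasing $\gamma$ raises neither the transient bound nor the bound on the mean control effort, although it may raise the peak input. If $d_1=d_2=0$, the errors converge to zero exponentially.

The knowledge of $M$, $\delta$ and $d_2$ can be removed by a fixed schedule. Let round $k$ start at $t_k$, where
$$t_0=0,\qquad t_{k+1}=t_k+T_k,\qquad T_k=\frac{e^{-t_k^2}}{1+t_k}. \tag{21}$$
Let $\delta_k$ be the largest of the numbers $1-1/j$, $1\le j\le k+1$, whose constant in Lemma 5 is at most $1+t_k$. Put $\delta_k=0$ if there is none. Round $k$ is designed for the value $\delta_k$ and uses the gain $\gamma^*(\delta_k,k+1)$. This schedule depends only on $p$.

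**Theorem 4.** Let $(A,B)$ be stabilizable and let $B$ have full column rank. The protocol of Section 4.1 with the schedule (21) depends only on $(A,B)$. It achieves $x_i(t)-x_0(t)\to0$ for all initial states, all networks satisfying Assumption 1, and all uncertainties and leader inputs satisfying Assumption 2 with $\delta<1$. Conversely, if $\delta\ge1$ and $A$ is not Hurwitz, no protocol achieves consensus for all uncertainties satisfying Assumption 2.

**Proof.** We have $t_k\to\infty$, since otherwise $T_k$ would be bounded away from zero. Hence $\delta_k\to1$, and eventually $\delta_k\ge\delta$ and $k+1\ge M$. Both assumptions remain true when $\delta$ and $M$ are increased. Thus all sufficiently late rounds satisfy (18) with $C_k=1+t_k$.

Here $\theta_k=e^{-t_k^2}$ is decreasing and $C_k\theta_k\to0$, so (19) and (20) eventually hold. Since $\rho$ grows at most exponentially, $C_k\theta_k\rho_k\to0$. As $\sum T_k=\infty$, (20) gives $V_k\to0$, and hence $X_k\to0$.

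Since $C_{k+1}/C_k\to1$, it follows from (19) that eventually
$$C_{k+1}S_{k+1}\le\tfrac78C_kS_k+3C_k\theta_k\sigma_k .$$
Therefore $C_kS_k\to0$ and $\bar S_k\to0$. Thus $S(t)\to0$, and $X(t)\to0$ by (2).

For the converse, take $f_i=-u_i$ and $u_0=0$, so that $\dot\zeta_i=A\zeta_i$. ∎

**Remark 3.** The adaptive protocols of [1] use $\|x_i\|$ to dominate the state-dependent uncertainty. Theorem 4 uses no absolute information and allows an unbounded leader. The price is that the rounds become shorter and the gains larger without limit.

**Remark 4.** Theorems 3 and 4 also apply to a leaderless network if one agent that is a root at all times, in the sense of Assumption 1, is designated to apply zero input. Its own uncertainty then plays the role of $u_0$.

## 5 Examples

**Example 1.** Let $A=0$, $B=P=I_2$ and $x_0\equiv0$, and identify $\mathbf R^2$ with $\mathbf C$. With identical parameters and initial gains, the protocols of [1,4,5] have the form $u_j=-c_jz_j$. The gain $c_j\ge0$ is generated by a common rule from $\|z_j\|$ and $\|x_j\|$.

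Let $\delta=\sin\theta$ with $0<\theta<\pi/2$, and take the constant uncertainty
$$u_j+f_j=\cos\theta\,e^{-\mathrm i\theta}u_j,$$
for which $\|f_j\|=\delta\|u_j\|$. Arrange $N>\pi/\theta$ followers in a directed cycle with unit weights, each also observing the leader with weight $\mu>0$.

The configurations $x_j=xe^{2\pi\mathrm ij/N}$ with equal gains are invariant. On them $z_j=\lambda x_j$, where $\lambda=1+\mu-e^{2\pi\mathrm i/N}$. As $\mu\to0$, $\arg\lambda\to\pi/N-\pi/2$. Hence $\mathrm{Re}(e^{-\mathrm i\theta}\lambda)<0$ for small $\mu$, and $|x|$ never decreases. By this mechanism, known from cyclic pursuit [13], these protocols fail on some fixed directed graph for every $\delta>0$.

**Example 2.** Consider mass-spring systems in space,
$$m_i\ddot y_i+k_iy_i=R_i(t)v_i,\qquad y_i\in\mathbf R^3 .$$
The masses $m_i\ge1$ and the spring constants $k_i$ are unknown. The matrix $R_i(t)$ is an unknown rotation through an angle of at most $\theta<\pi/2$. The leader is a mass-spring system driven by an unknown bounded force.

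With $v_i=u_i\cos\theta$, the agents have the form (1) with double-integrator nominal dynamics and
$$f_i=\Big(\frac{\cos\theta}{m_i}R_i-I\Big)u_i-\frac{k_i}{m_i}y_i .$$
Assumption 2 holds with $\delta^2=1-\cos^2\theta/\max_im_i<1$. Theorem 4 therefore gives consensus under Assumption 1 for every mass ratio and every such $\theta$.

## 6 Conclusion

We have determined how much input-dependent matching uncertainty is compatible with consensus on arbitrarily switching leader-rooted graphs. For integrators, identical static protocols that are independent of the network tolerate exactly $\delta<1/\sqrt p$. With memory and a common clock, stabilizable linear agents tolerate every $\delta<1$, which is the limit for a single system. It remains open whether this limit can be reached without a common clock, or in leaderless networks whose root changes with time. The effect of measurement noise on the probing stage also deserves study.
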